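\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\fr}{\mathrm{f}}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for Lifting-Free\\
Quadratic Sum-Of-Squares Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machado, Drummond and Jones solve quadratic Sum-Of-Squares programs by
regularizing them and applying Nesterov's method to the dual. Their main
theorem bounds the suboptimality of the primal point recovered after $N$
steps. This paper proves that bound from first principles, in about a page and
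with smaller constants. The proof rests on one observation: a minimizer of the
Lagrangian remains a minimizer when the multiplier is updated and a quadratic
penalty is subtracted. It needs no differentiability, smoothness or coercivity
of the dual function, and it quotes no convergence rate. Like the original
proof, it concerns the iteration without the adaptive restart heuristic. An
explicit example shows that this is unavoidable, because with restart the
bound is false.
\end{abstract}

\section{Introduction}

Sum-Of-Squares (SOS) constraints turn questions about nonnegative polynomials
into semidefinite programs \cite{parrilo}. When the objective is quadratic, as
in regression, the result is a Quadratic Conic Program
\begin{equation}
  \min_{\xi}\ f(\xi):=\tfrac12\xi_\fr^\top Q\xi_\fr+w^\top\xi
  \quad\text{s.t.}\quad A\xi=b,\quad \xi=(\xi_\fr,\xi_\sos)\in K.
  \tag{QCP}\label{qcp}
\end{equation}
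Here $Q\succ0$, $A\in\mathbb{R}^{m\times n}$ and
$K=\mathbb{R}^{n_\fr}\times K_\sos$, where $K_\sos$ is a product of positive
semidefinite cones.

Machado, Drummond and Jones \cite{mdj} add $\frac\rho2\|\xi_\sos\|^2$ to the
objective and run accelerated ascent, with step $1/L$, on the multiplier of
$A\xi=b$. From the iterate $\lambda_N$ they recover a primal point
$S(\lambda_N)$. Their main result \cite[Theorem~4.5]{mdj} is that, under
Slater's condition,
\begin{equation}
  f(S(\lambda_N))-f(\xi^\star)\le
  \frac{2BL\|\lambda_0-\lambda^\star\|}{N+1}+\rho\|\xi^\star_\sos\|^2
  \qquad\text{for all }N\ge0.
  \label{eq:original}
\end{equation}
In this bound $\xi^\star$ solves \eqref{qcp}, $\lambda^\star$ is an optimal
multiplier of the regularized problem, and $B$ is any bound on the norms of
the dual iterates.

Their proof computes the dual function with Moreau's decomposition and shows
that it is concave, differentiable and $L$-smooth. It then quotes Nesterov's
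rate and converts it into a bound on the gradient. The existence of $B$ comes
from a coercivity theorem, which has an additional rank assumption on every
SOS block.

The statement needs one clarification. The pseudocode
\cite[Algorithm~3.1]{mdj} includes a restart heuristic, whereas the proof of
\eqref{eq:original} uses the recursion of \cite[Theorem~4.1]{mdj}, which has
none. We prove \eqref{eq:original} for that recursion, and show that it cannot
be extended to the heuristic.

\medskip\noindent\textbf{Main Contributions.} This paper gives:
\begin{enumerate}
\item A short, self-contained proof of \eqref{eq:original}, with $\sqrt2$ in
place of $2$, with $\rho/2$ in place of $\rho$, with an explicit $B$, and with
no rank assumption (Theorem~\ref{thm:main});
\item Instances on which the restarted method violates \eqref{eq:original} by
an arbitrarily large factor (Proposition~\ref{prop:restart}), and a form of
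the bound that does survive restarts (Corollary~\ref{cor:restart}).
\end{enumerate}

\noindent\textbf{Related Work.}
Primal rates of order $1/N$ for accelerated dual methods were obtained by Beck
and Teboulle \cite{bt14}; see also \cite{lj,kf}. The closest result, and the
most direct earlier route to \eqref{eq:original} that we know, is that of
Necoara and Patrascu \cite[Lemmas~2.2--2.3 and Section~4.1]{np}. Besides the
accelerated potential argument, it uses Danskin's theorem, the Lipschitz
continuity of the dual gradient, the descent lemma, and an estimate that turns
the dual gap into a primal error. Here these four ingredients are replaced by
Lemma~\ref{lem:key}, which is proved by comparing the gradients of two
quadratics.

The ideas behind the shortcut are classical. Lemma~\ref{lem:key} is a primal
form of the fact that a smooth convex function is a Moreau envelope. It
exhibits a dual ascent step as a step of the method of multipliers, hence as a
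proximal step \cite{rock76}. When expanded, its main inequality is the
standard inequality for smooth convex functions from which Diakonikolas and
Wang \cite[Section~2.2.1]{dw} derive gradient bounds for Nesterov's method.
The gap $\delta$ used below also appears in the potential of the optimized
gradient method \cite{ast}. The telescoping in Lemma~\ref{lem:iterates} is
Nesterov's \cite{nesterov,bt09}, in the form it takes for accelerated proximal
and multiplier methods \cite{guler,hy}. The simplification consists in
reaching that form directly from the primal problem, and in reading both
factors of the error bound off a single sum.

The restart rule is due to O'Donoghue and Cand\`es \cite{oc}. It preserves the
accelerated rate in one dimension \cite{mpv}, and Hinder and Lubin \cite{hl}
gave a separable function on which adaptive restart performs poorly. Our
example is also separable. See \cite{bcls} for a recent account of the rule.

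\medskip\noindent\textbf{Paper Structure.}
Section~\ref{sec:method} defines the method, and Section~\ref{sec:conv} proves
the bound. Section~\ref{sec:restart} treats restarts and is not needed for
that proof. Section~\ref{sec:end} concludes.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm
of a matrix. The semidefinite blocks are vectorized isometrically and stacked
in $\xi_\sos$, so that $\|\xi_\sos\|^2=\sum_j\|\xi_\sos^{(j)}\|^2$. We split
$A=[A_\fr\ A_\sos]$ and $w=(w_\fr,w_\sos)$ in the same way as $\xi$. The
projection onto $K_\sos$ is $\mathcal{P}$, and $u[i]$ is the $i$th coordinate
of $u$.

\section{Regularization Method and Dual Iteration}\label{sec:method}

\subsection{The Lagrangian Subproblem}

Fix $\rho>0$ and put $H=\diag(Q,\rho I)\succ0$. The regularized objective and
its partial Lagrangian are
\[
  f_\rho(\xi)=f(\xi)+\tfrac\rho2\|\xi_\sos\|^2
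  =\tfrac12\xi^\top H\xi+w^\top\xi,
  \qquad
  \cL(\xi,y)=f_\rho(\xi)+y^\top(b-A\xi).
\]
Let $S(y)$ be the unique minimizer of $\cL(\cdot,y)$ over $K$, and let
\[
  r(y)=b-AS(y)
\]
be its residual. Completing the square gives
\begin{equation}
  S(y)=\Bigl(Q^{-1}(A_\fr^\top y-w_\fr),\
  \mathcal{P}\bigl((A_\sos^\top y-w_\sos)/\rho\bigr)\Bigr),
  \label{eq:closed}
\end{equation}
so $r(y)$ is the ascent direction computed in \cite[(3.14)]{mdj}.
Section~\ref{sec:conv} does not use \eqref{eq:closed}.

As in \cite[Theorem~4.5]{mdj}, let $\lambda^\star$ be a multiplier for which
$S(\lambda^\star)$ solves the regularized problem. We use only that
$S(\lambda^\star)$ is feasible:
\begin{equation}
  r(\lambda^\star)=0.
  \label{eq:star}
\end{equation}
Slater's condition serves only to guarantee that $\lambda^\star$ exists.
Indeed, a solvable convex program with affine constraints and a feasible point
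in the relative interior of its domain has a Lagrange multiplier, and its
solutions minimize the corresponding Lagrangian
\cite[Theorems~28.1 and~28.2]{rock70}.

\subsection{The Accelerated Scheme}

The step size of \cite{mdj} is $\eta=1/L$, where
\[
  L=\|A_\fr Q^{-1}A_\fr^\top\|+\rho^{-1}\|A_\sos A_\sos^\top\|.
\]
By the triangle inequality, $L\ge\|AH^{-1}A^\top\|=\|AH^{-1/2}\|^2$. Hence
\begin{equation}
  H-\eta A^\top A\succeq0.
  \label{eq:step}
\end{equation}
Write $y^+=y+\eta r(y)$. From any $y_0=\lambda_0$ and $t_0=1$, the scheme is
\begin{equation}
  \lambda_{k+1}=y_k^+,\qquad
  t_{k+1}=\tfrac12+\sqrt{\tfrac14+t_k^2},\qquad
  y_{k+1}=\lambda_{k+1}+\frac{t_k-1}{t_{k+1}}(\lambda_{k+1}-\lambda_k).
  \label{eq:scheme}
\end{equation}
With $t_{-1}=0$, we have $t_k^2-t_k=t_{k-1}^2$ and $t_k\ge(k+2)/2$ for all
$k\ge0$. Throughout, $R=\|\lambda_0-\lambda^\star\|$.

\section{Convergence Analysis}\label{sec:conv}

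By \eqref{eq:step}, a quadratic penalty can be subtracted from the Lagrangian
without losing convexity in $\xi$. Define
\[
  \cM(\xi,y)=\cL(\xi,y)-\tfrac\eta2\|b-A\xi\|^2,\qquad
  G(y)=\cM(S(y),y^+),\qquad
  \delta(y)=G(\lambda^\star)-G(y).
\]

\begin{lemma}[Minimality at the Updated Multiplier]\label{lem:key}
For every $u\in\mathbb{R}^m$, the point $S(u)$ minimizes $\cM(\cdot,u^+)$ over
$K$. Consequently, for all $u,y\in\mathbb{R}^m$,
\begin{align}
  \delta(y)-\delta(u)&\le r(y)^\top(u^+-y^+), \label{eq:key}\\
  \eta\|r(u^+)\|^2&\le\delta(u). \label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
The convex quadratics $\cM(\cdot,u^+)$ and $\cL(\cdot,u)$ have the same
gradient at $S(u)$, because $-A^\top u^++\eta A^\top r(u)=-A^\top u$. Whether
a point minimizes a differentiable convex function over $K$ depends only on
the gradient at that point, so the first claim holds. Comparing $S(u)$ with
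$S(y)$ gives
\[
  G(u)\le\cM(S(y),u^+)=G(y)+r(y)^\top(u^+-y^+),
\]
which is \eqref{eq:key}. Taking $y=\lambda^\star$ and using \eqref{eq:star}
shows that $\delta\ge0$. Taking $y=u^+$ gives
$\delta(u^+)-\delta(u)\le-\eta\|r(u^+)\|^2$, and \eqref{eq:lower} follows.
\end{proof}

Summing \eqref{eq:key} along the iteration controls the iterates and their
residuals together.

\begin{lemma}[Iterates and Residuals]\label{lem:iterates}
For all $N\ge0$, the points $\lambda_N$ and $y_N$ of \eqref{eq:scheme} lie
within distance $R$ of $\lambda^\star$, and
\[
  \|r(\lambda_N)\|\le\frac{\sqrt2\,LR}{N+1},\qquad
  \|r(y_N)\|\le\frac{2LR}{N+2}.
\]
\end{lemma}

\begin{proof}
Put $r_k=r(y_k)$, $\delta_k=\delta(y_k)$, $\delta_{-1}=0$ and
$z_k=t_ky_k-(t_k-1)\lambda_k$. Then $z_0=\lambda_0$ and, by \eqref{eq:scheme},
\begin{equation}
  z_{k+1}=t_k\lambda_{k+1}-(t_k-1)\lambda_k=z_k+\eta t_kr_k.
  \label{eq:z}
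\end{equation}
Apply \eqref{eq:key} at $y=y_k$, once with $u=\lambda^\star$ and weight $t_k$,
and once with $u=y_{k-1}$ and weight $t_k^2-t_k=t_{k-1}^2$. (For $k=0$ the
second weight is zero, and that term is omitted.) The sum is
\[
  t_k^2\delta_k-t_{k-1}^2\delta_{k-1}
  \le t_kr_k^\top\bigl(\lambda^\star+(t_k-1)\lambda_k-t_k\lambda_{k+1}\bigr)
  =t_kr_k^\top(\lambda^\star-z_{k+1}).
\]
By \eqref{eq:z}, $2\eta$ times the right-hand side equals
$\|z_k-\lambda^\star\|^2-\|z_{k+1}-\lambda^\star\|^2-\eta^2t_k^2\|r_k\|^2$.
Summing over the steps $0,\dots,k$, and using
$\delta_k\ge\eta\|r(\lambda_{k+1})\|^2$ from \eqref{eq:lower}, we obtain
\begin{equation}
  \|z_{k+1}-\lambda^\star\|^2+2\eta^2t_k^2\|r(\lambda_{k+1})\|^2
  +\eta^2\sum_{i=0}^kt_i^2\|r(y_i)\|^2\le R^2.
  \label{eq:sum}
\end{equation}
Since $t_k\ge(k+2)/2$, the last two terms give the residual bounds; for
$\lambda_0=y_0$, use $\|r(y_0)\|\le LR$. The first term places every $z_k$ in
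the ball of radius $R$ about $\lambda^\star$. Finally, $y_k$ is a convex
combination of $\lambda_k$ and $z_k$, and $\lambda_{k+1}$ is a convex
combination of $\lambda_k$ and $z_{k+1}$. By induction they lie in the same
ball.
\end{proof}

\begin{theorem}[Non-asymptotic Suboptimality]\label{thm:main}
Let $Q\succ0$ and $\rho>0$, let $\lambda^\star$ satisfy \eqref{eq:star}, and
let $\xi^\star$ solve \eqref{qcp}. For all $N\ge0$, the iterates
\eqref{eq:scheme} satisfy
\begin{align}
  f(S(\lambda_N))-f(\xi^\star)
  &\le\frac{\sqrt2\,BLR}{N+1}+\frac\rho2\|\xi^\star_\sos\|^2
  &&\text{whenever }B\ge\|\lambda_N\|, \label{eq:main}\\
  f(S(y_N))-f(\xi^\star)
  &\le\frac{2BLR}{N+2}+\frac\rho2\|\xi^\star_\sos\|^2
  &&\text{whenever }B\ge\|y_N\|. \label{eq:mainy}
\end{align}
The choice $B=\|\lambda^\star\|+R$ is valid for all $N$. In particular,
\eqref{eq:original} holds.
\end{theorem}

\begin{proof}
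For any $u$, the point $S(u)$ minimizes $\cL(\cdot,u)$ over $K$, and
$A\xi^\star=b$. Therefore
\[
  f(S(u))+u^\top r(u)\le\cL(S(u),u)\le\cL(\xi^\star,u)
  =f(\xi^\star)+\tfrac\rho2\|\xi^\star_\sos\|^2.
\]
Take $u=\lambda_N$ or $u=y_N$, bound $-u^\top r(u)$ by $B\|r(u)\|$, and apply
Lemma~\ref{lem:iterates}.
\end{proof}

We include \eqref{eq:mainy} because the pseudocode of \cite{mdj} returns the
extrapolated point. The proof uses only that $K$ is closed and convex. It also
allows $A$ to have dependent rows, in which case the dual function is not
coercive.

\section{Adaptive Restart}\label{sec:restart}

After computing $\lambda_{k+1}$, \cite[Algorithm~3.1]{mdj} tests whether
\begin{equation}
  r(y_k)^\top(\lambda_{k+1}-\lambda_k)<0.
  \label{eq:test}
\end{equation}
If so, it \emph{restarts at iteration $k+1$}: it sets $t_{k+1}=1$ and
$y_{k+1}=\lambda_{k+1}$. Theorem~\ref{thm:main} remains true if steps are
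counted from the latest restart.

\begin{corollary}[Suboptimality with Restarts]\label{cor:restart}
With restarts, all iterates still lie within distance $R$ of $\lambda^\star$.
Let $s\le N$ be the latest restart iteration, with $s=0$ if there is none.
Then \eqref{eq:main} and \eqref{eq:mainy} hold with $N-s$ in place of $N$ in
the denominators.
\end{corollary}

\begin{proof}
A restart at $s$ keeps $\lambda_s$ and begins \eqref{eq:scheme} afresh from
it. Lemma~\ref{lem:iterates} and induction on the restarts give the first
claim, and in particular $\|\lambda_s-\lambda^\star\|\le R$. Now apply
Theorem~\ref{thm:main} with initial point $\lambda_s$.
\end{proof}

For the initial point $\lambda_0=0$ used in \cite{mdj}, the number $B=2R$
therefore bounds all iterates of the restarted method. Nevertheless,
\eqref{eq:original} can fail. In the example below, many coordinates overshoot
their optimal values one after another, and each overshoot cancels the
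momentum of all the others.

\begin{proposition}[Failure of the Bound with Restarts]\label{prop:restart}
For every $C>0$ there are an instance of \eqref{qcp} and an index $N$ with the
following properties. The instance has $Q\succ0$, a Slater point, and a single
SOS block, for which $A_\sos A_\sos^\top$ is invertible. The restarted method
with $\rho=1$ and $\lambda_0=0$ has $y_N=\lambda_N$ and, for $B=2R$,
\begin{equation}
  f(S(\lambda_N))-f(\xi^\star)>
  C\Bigl(\frac{2BLR}{N+1}+\rho\|\xi^\star_\sos\|^2\Bigr).
  \label{eq:fail}
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: motion under a constant residual.}
Run \eqref{eq:scheme} on the real line from $0$ with $\eta r\equiv1$. Write
$x_k$ and $x_k+d_k$ for the resulting values of $\lambda_k$ and $y_k$. Then
\[
  x_0=d_0=0,\qquad x_{k+1}=x_k+d_k+1,\qquad
  d_{k+1}=\frac{t_k-1}{t_{k+1}}(d_k+1)\ge0.
\]
Since $t_{k+1}\le t_k+1$ and $t_k\ge(k+2)/2$, the fraction lies between
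$k/(k+4)$ and $1$. Induction and summation give
\begin{equation}
  (k-1)/5\le d_k\le k,\qquad k^2/10\le x_k\le k^2.
  \label{eq:free}
\end{equation}

\textbf{Step 2: the instance.}
For an integer $p\ge2$, put $q=p^4$, $T=30q+1$, $J=p^7$ and $X=x_{T+1}$.
Define thresholds $c_1<\dots<c_q<c_0$ by
\[
  c_i=(i-1)X+x_T+\tfrac12d_T-1\quad(1\le i\le q),\qquad c_0=qX+x_J.
\]
The variables are a scalar $\xi_\fr$ and a matrix $\Xi\succeq0$ indexed by
$0,\dots,q$. The problem is
\[
  \min\ \tfrac12\xi_\fr^2+\tfrac12c_0\Xi_{00}+\sum_{i=1}^qc_i\Xi_{ii}
  \quad\text{s.t.}\quad
  \tfrac12\Xi_{00}=1,\quad \Xi_{ii}=1\quad(1\le i\le q).
\]
The point $\xi^\star=(0,\diag(2,1,\dots,1))$ is optimal and is a Slater point.
We have $A_\fr=0$ and $A_\sos A_\sos^\top=\diag(\frac14,1,\dots,1)$, so $L=1$.
By \eqref{eq:closed}, $S(u)$ has $\xi_\fr=0$ and diagonal $\Xi$, and
\[
  r(u)[0]=1-\tfrac14\max\{u[0]-c_0,0\},\qquad
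  r(u)[i]=1-\max\{u[i]-c_i,0\}\quad(i\ge1).
\]
Thus $\lambda^\star[0]=c_0+4$, and $\lambda^\star[i]=c_i+1$ for $i\ge1$.

\textbf{Step 3: the trajectory.}
We claim that at iteration $j(T+1)$, for $0\le j\le q$, we have $t=1$ and
$y=\lambda$, the coordinates $1,\dots,j$ agree with $\lambda^\star$, and all
other coordinates equal $jX$. This holds for $j=0$. Assume it for some $j<q$,
and count steps from that iteration.

The coordinates $1,\dots,j$ have no residual and no momentum, so they never
move again. The others follow Step~1 while their residuals equal $1$, and
during that time the left-hand side of \eqref{eq:test} is positive. Their
extrapolated value after $k$ steps is $jX+x_{k+1}-1$. For $k<T$ this is at
most $c_{j+1}$, so the first $T$ steps follow Step~1. For $k=T$ it equals
\[
  (j+1)X-1=c_{j+1}+1+\tfrac12d_T,
\]
which exceeds $c_{j+1}$ but none of the larger thresholds.

In step $T+1$, coordinate $j+1$ therefore has residual $-d_T/2$, and its value
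in $\lambda$ increases by $d_T/2$ to $\lambda^\star[j+1]$. The other $q-j$
moving coordinates have residual $1$ and increase by $d_T+1$ to $(j+1)X$. The
left-hand side of \eqref{eq:test} is
\[
  (q-j)(d_T+1)-\tfrac14d_T^2,
\]
which is negative because $d_T\ge6q$ by \eqref{eq:free}. The method restarts,
and the claim follows.

From iteration $q(T+1)$ on, only coordinate $0$ moves. It follows Step~1 for
$J$ steps, reaching $\lambda[0]=c_0$ and $y[0]=c_0+d_J$. Its residual is then
$1-d_J/4<0$. Hence the method restarts at $N=q(T+1)+J+1$, with
\[
  y_N=\lambda_N,\qquad \lambda_N[0]=c_0+1+\tfrac34d_J.
\]

\textbf{Step 4: comparison.}
The point $S(\lambda_N)$ differs from $\xi^\star$ only in the entry
$\Xi_{00}=\frac12+\frac38d_J$. By \eqref{eq:free},
\[
  f(S(\lambda_N))-f(\xi^\star)=\tfrac3{16}\,c_0\,(d_J-4)
  \ge\tfrac3{800}\,J^2(J-21),
\]
which grows like $p^{21}$. On the other hand, $qX\le q(T+1)^2=O(p^{12})$, so
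\[
  R^2=\|\lambda^\star\|^2\le(qX+J^2+4)^2+q(qX)^2=O(p^{28}).
\]
Also $N\ge30p^8$ and $\|\xi^\star_\sos\|^2=q+4$. The bracket in
\eqref{eq:fail} is therefore $4R^2/(N+1)+q+4=O(p^{20})$, and \eqref{eq:fail}
holds for large $p$.
\end{proof}

No residual vector vanishes before iteration $N$, so the stopping test of
\cite{mdj} does not interrupt this run when its tolerances are small enough.
The example also shows where the original argument breaks down under restarts.
For the dual function $g(u)=\cL(S(u),u)$, the gap
$g(\lambda^\star)-g(\lambda_N)=\frac18(\frac34d_J-3)^2$ grows like $p^{14}$,
whereas $LR^2/N^2=O(p^{12})$. So the accelerated dual rate is itself lost.

\section{Conclusion}\label{sec:end}

The suboptimality bound of \cite{mdj} follows from one optimality condition
and one telescoping sum. The constant $L$ enters only through
\eqref{eq:step}, and the single estimate \eqref{eq:sum} takes the place of the
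dual rate, the feasibility theorem, the coercivity theorem and the boundedness
lemma. With adaptive restart, the bound holds when steps are counted from the
latest restart, and can fail when they are counted from the start.

\medskip\noindent\textbf{Future Work.}
We have not determined the worst-case rate of the restarted method in terms of
the total number of steps. The number of constraints in
Proposition~\ref{prop:restart} grows with $C$, so a bound of the form
\eqref{eq:original} with a constant depending on $m$ is not excluded.

\end{document}
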